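\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dg}{\dagger}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\id}{\mathbb I}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\smat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\begin{document}

\title{Gaussian superactivation:\\ a short proof from one commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\vspace{-.3in}
Smith, Smolin and Yard found a two-mode gaussian channel of zero quantum capacity that transmits quantum information when used alongside a 50\% attenuator, whose capacity is also zero. They showed this by evaluating entropies numerically. We give a short proof in which no entropy is evaluated: it suffices to check that two output operators do not commute. The proof works for a vacuum attenuator of any transmissivity $0<\eta\le\frac12$. For the 50\% attenuator, a separate $3\times3$ calculation recovers the original rate of $0.06$ bits with fewer than 49 photons per use, in place of about 800.
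\end{abstract}

The capacity of a noisy channel is the best rate at which error correction can carry information through it \cite{Shannon}. For quantum information, a channel whose capacity $Q$ is zero may still be useful, since two such channels can have positive capacity together \cite{SY}. Smith, Smolin and Yard \cite{SSY} showed that this \emph{superactivation} occurs among gaussian channels, the standard models of optical loss and noise. Our aim is to prove their result in a way that can be checked by inspection and that shows why it is true.

We describe bosonic modes by annihilation operators $a_j=(q_j+ip_j)/\sqrt2$. Positions are listed before momenta, so the symplectic form is $J=\smat{0&\id\\-\id&0}$, and the vacuum has covariance matrix $\id$. A gaussian channel acts on covariance matrices by $\gamma\mapsto X\gamma X^t+Y$, where $Y+i(J-XJX^t)\ge0$. Equivalently, its output modes $b_j$ are linear combinations of input modes $a_j$, vacuum ancillas $v_j$ and their adjoints, obeying the canonical commutation relations. Completing the $b_j$ to a full set of modes splits the whole system into the output $B$ and the environment $E$. For instance, the attenuator $\cA_\eta$ of transmissivity $\eta$ is
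\[
b_0=\sqrt\eta\,a_0+\sqrt{1-\eta}\,v_0 .
\]
All our gaussian states have zero mean. By Williamson's theorem, each is a product of thermal states in suitably chosen modes. A thermal state with $n$ photons on average has entropy
\[
g(n)=(n+1)\log(n+1)-n\log n,
\]
and no one-mode state with that mean photon number has more \cite{HW,RMP}. Logarithms are to base two.

Lower bounds on capacity come from the \emph{coherent information} $H(B)-H(E)$, where $H$ is the von Neumann entropy. The coding theorem says that if an input to a gaussian channel has finite power, meaning mean photon number, then every rate below its coherent information is achievable at that power \cite{WQ}.

The demonstration in \cite{SSY} exhibits a family of $6\times6$ input covariance matrices, constructs the channel to the environment, and computes both entropies numerically. Later numerical work reached other attenuators \cite{LL,LTAL}, and left open whether the effect survives as the transmissivity tends to zero \cite{LTAL}. It is also known that examples of this type require squeezing \cite{LGW}. We use instead the log-singularity method, developed for finite-dimensional channels by Siddhu \cite{Siddhu} and pursued in \cite{SD,LLSSS}: an outcome that was impossible, and now has probability of order $\epsilon$, contributes entropy of order $\epsilon\log(1/\epsilon)$. What we add is a commutator test which guarantees such an outcome for the receiver and excludes one for the environment.

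Two standard facts supply the channels of zero capacity. First, $Q(\cA_\eta)=0$ for $\eta\le\frac12$, because the environment can then reproduce the output \cite{WPG}. Second, $Q=0$ for a PPT channel, one that is still a channel when followed by transposition \cite{HW}. Transposition reverses the output momenta, so for a gaussian channel this means $Y+i(J+XJX^t)\ge0$.

The channel $\cN$ of \cite{SSY} acts on two modes, with
\begin{equation}\label{eq:N}
X=X_q\oplus X_p=\pmat{-1&0\\0&1}\oplus\pmat{0&1\\1&0},\qquad Y=\sqrt2\,\id_4 .
\end{equation}
The matrices $J$ and $XJX^t$ anticommute, and each squares to $-\id$. Hence $i(J\pm XJX^t)$ has eigenvalues $\pm\sqrt2$, and $\cN$ is a PPT channel. We prove the following.

\medskip\noindent\textbf{Theorem.} \emph{Let $0<\eta\le\frac12$, so that $Q(\cN)=Q(\cA_\eta)=0$.}
\begin{itemize}
\item[(i)] \emph{The channel $\cN\otimes\cA_\eta$ has positive quantum capacity at every positive input power.}
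\item[(ii)] \emph{For $\eta=\frac12$, a gaussian input of power less than $49$ has coherent information greater than $0.06$ bits.}
\end{itemize}

\noindent Part (ii) implies both of the rates reported in \cite{SSY}, namely $0.05$ bits at about 60 photons and $0.06$ bits at about 812. It is proved in the appendix and is not needed for part (i).

Call a linear combination of the output operators $b_j,b_j^\dg$ \emph{clean} if its expansion in input and ancilla operators contains no ancilla creation operator $v_j^\dg$. Since the ancillas are in the vacuum, applying a clean operator after the channel has exactly the same effect as applying its input part before the channel.

\medskip\noindent\textbf{Criterion.} \emph{If a gaussian channel has two clean operators that do not commute, then for every $0<\eta<1$ its tensor product with $\cA_\eta$ has positive coherent information on an input of finite power.}
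\medskip

To prove this, write the two operators as $M=L+V$ and $M'=L'+V'$, where $L,L'$ act on the input and $V,V'$ are combinations of the $v_j$. Then $[L,L']=[M,M']$ is a nonzero number. The attenuator's output $b_0$ is also clean. Adding a real multiple $\kappa b_0$ to $M$ leaves $[L,L']$ unchanged and increases $[L,L^\dg]$ by $\kappa^2\eta$. Taking $|\kappa|$ large, we may therefore assume that
\[
[M,M^\dg]\ge[L,L^\dg]>0 .
\]
Up to scale, $M$ and $L$ are now the annihilation operators of an output mode and of an input mode. Choose a pure gaussian input $\psi_0$ with $L\psi_0=0$, and put $\psi_1=L'\psi_0$. Then $L\psi_1=[L,L']\psi_0\ne0$, and we scale $M'$ so that $\psi_1$ is a unit vector. The states $\Psi_j=\psi_j\otimes\ket{\mathrm{vac}}$ of the whole system satisfy
\begin{equation}\label{eq:key}
M\Psi_0=0,\qquad M\Psi_1\ne0,\qquad \Psi_1=M'\Psi_0 .
\end{equation}
Send $\psi_0$ with probability $1-\epsilon$ and $\psi_1$ with probability $\epsilon$. Both wavefunctions are polynomials times a gaussian, so all photon numbers and entropies below are finite. At $\epsilon=0$ the state of $BE$ is pure, so $B$ and $E$ have the same entropy $H_0$.

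Let the receiver place a photodetector on the mode $M$. By (\ref{eq:key}), it never clicks on $\Psi_0$, and it clicks with some probability $p>0$ on $\Psi_1$. Its mutual information with the choice of input is $h(\epsilon p)-\epsilon h(p)$, where $h$ is the binary entropy. By Holevo's bound \cite{Holevo}, the entropy of the mixture exceeds the average entropy of its components by at least this much. Thus
\begin{equation}\label{eq:B}
H(B)\ \ge\ (1-\epsilon)H_0+h(\epsilon p)-\epsilon h(p)\ \ge\ H_0+p\,\epsilon\log\frac1\epsilon-(H_0+1)\epsilon .
\end{equation}

For the environment, choose modes $e_k$ in which its share of $\Psi_0$ is a product of thermal states. Let $n_k$ and $n_k'$ be their mean photon numbers in $\Psi_0$ and $\Psi_1$. Because $M'$ acts on $B$ alone, $e_k\Psi_1=M'e_k\Psi_0$. So $n_k=0$ implies $n_k'=0$: an empty mode stays empty. Since entropy is subadditive and $g$ is differentiable away from zero,
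\begin{equation}\label{eq:E}
H(E)\ \le\sum_{k:\,n_k>0}g\big((1-\epsilon)n_k+\epsilon n_k'\big)\ =\ H_0+O(\epsilon).
\end{equation}
Comparing (\ref{eq:B}) with (\ref{eq:E}) gives $H(B)>H(E)$ for all small $\epsilon>0$. This proves the criterion.

It remains to find two such operators for $\cN$. After gaussian unitaries at its input and output, which we write out in the appendix, $\cN$ reads
\begin{equation}\label{eq:modes}
b_1=a_1+v_1^\dg+v_2,\qquad b_2=a_2+\sqrt2\,(a_1^\dg+v_1).
\end{equation}
The operators
\[
b_2\qquad\text{and}\qquad b_2^\dg-\sqrt2\,b_1=a_2^\dg-\sqrt2\,v_2
\]
are clean, and their commutator is $1$. Gaussian unitaries preserve entropies and keep the power finite, so $\cN\otimes\cA_\eta$ has positive capacity at some finite power. Coding on a small fraction of the uses, and sending the vacuum on the rest, gives a positive rate at any positive power. This proves part (i).

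In this example the two inputs are very simple. With $M=b_2-2b_0/\sqrt\eta$ we have $L=a_2+\sqrt2\,a_1^\dg-2a_0$ and $L'=a_2^\dg$, and we may take
\[
\psi_j\ \propto\ \sum_{n\ge0}2^{-n/2}\,\ket n_0\ket n_1\ket j_2,\qquad j=0,1.
\]
The signal is an occasional photon in mode 2. The channel masks it with $\sqrt2\,a_1^\dg$, and the attenuator delivers part of an entangled partner of mode 1, with which the receiver cancels the mask. Loss makes the detector click less often, but it never causes a false click. That is why any $\eta>0$ is enough.

The criterion also covers the two-parameter family of circuits that \cite{SSY} explored numerically to show that the effect is robust. Its symplectic matrix is printed in \cite[Eq.~(A.6)]{LTAL}. Writing $s,t\ge1$ for the squeezing parameters, the outputs have the form
\[
b_1=(\text{input terms})+xv_1,\qquad b_2=(\text{input terms})-yv_1^\dg-zv_2,
\]
with $x,z$ real and $y=(s+t)(st-1)/(3\sqrt2\,st)$. The operators $b_1$ and $yb_1^\dg+xb_2$ are clean and have commutator $y$. So every PPT member with $st>1$ is superactivated by every $\cA_\eta$ with $0<\eta\le\frac12$. The rate in part (ii) is robust as well, since the coherent information of a fixed gaussian input is continuous in $X$ and $Y$. Adding a small positive multiple of $\id$ to $Y$ makes both inequalities $Y+i(J\pm XJX^t)\ge0$ strict. An open set of two-mode PPT channels therefore achieves more than $0.06$ bits with $\cA_{1/2}$.

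As an aside, the form (\ref{eq:modes}) answers for $\cN$ a question raised in \cite{SSY}: its private capacity is zero. The operators $e=a_1^\dg+v_1$ and $f=a_2^\dg+\sqrt2\,a_1+(v_1^\dg-v_2)/\sqrt2$ commute with all $b_j$ and $b_j^\dg$, so they belong to the environment. With two fresh vacua $w_1,w_2$, the environment can form the modes $e+w_1$ and $f+(w_1^\dg+w_2)/\sqrt2$. These have the same input terms and noise covariance as $b_1^\dg$ and $b_2^\dg$, so they carry the transpose of the output state. Transposition preserves entropy. Over any number of uses, the environment thus has at least the receiver's Holevo information about any message, and no private rate is possible. The same conclusion holds for $\cA_\eta$ with $\eta\le\frac12$. Since private capacity is at least $Q$, the pair superactivates private capacity too. This way of excluding privacy, related to conjugate degradability \cite{BDHM}, is the one used for the recent finite-dimensional examples \cite{ZW,GHE}.

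Gaussian superactivation thus comes from a simple division of labor. The PPT channel lets the receiver apply two noncommuting input operators, and the attenuator turns one of them into an annihilation operator. The other then makes a signal that can excite an empty mode of the receiver, but no empty mode of the environment.

\section*{Acknowledgments}
The channel (\ref{eq:N}) and its superactivation are due to Smith, Smolin and Yard. So is the change of basis leading to (\ref{eq:modes}), which appears in their appendix in covariance form, up to relabeling and a sign. The comparison of $\epsilon\log(1/\epsilon)$ with $\epsilon$ is taken from \cite{Siddhu}. Viewing the coherent information of a mixture of pure states as the receiver's advantage in Holevo information goes back to \cite{SW}, and mixtures of two pure states were recently used for one-mode gaussian channels in \cite{Mele}.

\section*{Appendix}

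We first pass from (\ref{eq:N}) to (\ref{eq:modes}). Let
\[
T=\frac1{\sqrt2}\pmat{-1&1\\1&1},\qquad S=\pmat{\sqrt2&1\\1&\sqrt2}^{1/2},\qquad \Omega=\pmat{0&-1\\1&0}.
\]
Apply the two-mode squeezer $S\oplus S^{-1}$, then the beamsplitter $T\oplus T$, then $\cN$, and then the squeezer again. We have $X_qT=(\id+\Omega)/\sqrt2=(X_pT)^{-1}$, and $S\Omega S=\Omega$ because $S$ is symmetric with determinant $1$. The composite channel therefore multiplies the positions by
\[
SX_qTS=\frac{S^2+\Omega}{\sqrt2}=\pmat{1&0\\\sqrt2&1},
\]
and the momenta by the inverse of this matrix. Its noise covariance is $\sqrt2\,S^{\pm2}=\smat{2&\pm\sqrt2\\\pm\sqrt2&2}$, with the upper sign for positions and the lower for momenta. These are the matrices of (\ref{eq:modes}).

We now prove part (ii). Starting from four vacuum modes $u_1,\dots,u_4$, apply three two-mode squeezers, one per line:
\begin{align*}
r^\dg&=\sqrt2\,u_1^\dg+u_3, & c&=u_1^\dg+\sqrt2\,u_3,\\
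d^\dg&=\sqrt2\,u_2^\dg-c, & a_2&=-u_2^\dg+\sqrt2\,c,\\
a_1^\dg&=3d^\dg+\sqrt8\,u_4, & a_0&=\sqrt8\,d^\dg+3u_4 .
\end{align*}
Send $a_1,a_2$ through (\ref{eq:modes}) and $a_0$ through $\cA_{1/2}$. The mode $r$ is a system $R$ purifying the input, so $H(E)=H(RB)$. Each operator in the following table is a real combination of $u_1^\dg,u_2^\dg,v_2^\dg$ and of annihilation operators of the other vacua. The table gives the coefficients of the three creation operators.
\[
\begin{array}{c|ccc|ccc|c}
 & a_0&a_1^\dg&a_2&b_0&b_1^\dg&b_2&r^\dg\\ \hline
u_1^\dg&-2\sqrt2&-3&\sqrt2&-2&-3&-2\sqrt2&\sqrt2\\
u_2^\dg&4&3\sqrt2&-1&2\sqrt2&3\sqrt2&5&0\\
v_2^\dg&0&0&0&0&1&0&0
\end{array}
\]
If operators $\alpha_i$ from the table have columns forming a matrix $C$, then $\langle\alpha_i\alpha_j\rangle=0$ and $\langle\alpha_i^\dg\alpha_j\rangle=(C^tC)_{ij}$.

This gives the power at once. The mode $a_0$ carries 24 photons. The squeezer in front of $\cN$ multiplies the column $(a_1^\dg,a_2)^t$ by $S$, and the beamsplitter conserves photons. Subtracting one for the ordering of $a_1a_1^\dg$, the power entering the original pair $\cN\otimes\cA_{1/2}$ is
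\[
24+\Tr\left[S^2\pmat{27&-6\sqrt2\\-6\sqrt2&3}\right]-1=23+18\sqrt2<49 .
\]

It also gives the entropies. Take one $\alpha_i$ for each mode of $B$, or of $RB$, and let $\Sigma$ be the diagonal matrix of signs $[\alpha_i,\alpha_i^\dg]$. The covariance matrix is $\gamma_q\oplus\gamma_p$, with $\gamma_q=2C^tC+\Sigma$ and $\gamma_p=\Sigma\gamma_q\Sigma$. The thermal photon numbers $n$ in Williamson's theorem are found from the eigenvalues $(2n+1)^2$ of $\gamma_q\gamma_p=(2C^tC\Sigma+\id)^2$. Apart from zeros, $C^tC\Sigma$ has the same eigenvalues $\lambda$ as $C\Sigma C^t$. Each contributes $g(\lambda)$ to the entropy if $\lambda\ge0$, and $g(-1-\lambda)$ if $\lambda\le-1$. From the table,
\[
C\Sigma C^t=\pmat{m&-5\sqrt2&3\\-5\sqrt2&15&-3\sqrt2\\3&-3\sqrt2&-1},
\qquad m=3\text{ for }B,\quad m=1\text{ for }RB .
\]

For $B$ the characteristic polynomial is $\lambda^3-17\lambda^2-50\lambda+4$. It is positive at $-2.625$ and at $0.0779$, and negative at $19.54$. So it has one root below $-2.625$, one between $0.0779$ and $19.54$, and one above $19.54$. For $RB$ the polynomial is $(\lambda+1)(\lambda^2-16\lambda-62)$, with roots $-1$ and $8\pm\sqrt{126}$, where $\sqrt{126}<11.225$. Since $g$ is increasing,
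\begin{align*}
H(B)&>g(0.0779)+g(1.625)+g(19.54)>0.403+2.516+5.767=8.686,\\
H(E)&<g(2.225)+g(19.225)<2.881+5.745=8.626 .
\end{align*}
Hence $H(B)-H(E)>0.06$, which proves part (ii).

\end{document}
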